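\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mD}{\mathcal{D}_n}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\eps}{\varepsilon}

\title{\bf\sf Variable Selection via Unmixed Bayesian Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian forests select variables by recording where a Markov chain splits, and Thompson Variable Selection (TVS) turns these splits into bandit rewards. The chain can take exponentially long to mix, and the existing theory of TVS assumes that the rewards separate signal from noise. We analyze the chain and the bandit together. There are $p$ independent uniform predictors, a fixed number of which are active. The sampler is the birth--death chain for a fixed number of bounded-depth trees on a fixed grid, with a fixed working variance and the leaf values integrated out. We bound the probability of a false split at every iteration up to an exponential horizon, with no mixing assumption. With a conservative working variance, one draw recovers the active set from $n\asymp\log p$ observations once the number of iterations is much larger than $p^kn^{(k-1)/2}$. Here $k$ is the interaction order needed to reveal every active variable on the grid. This count is sharp when all active variables have the same order. We then study TVS with $T$ rounds of $M$ iterations, for weak main effects, the true variance, and $p,M,T$ polynomial in $n$. At the level of exponents, its evidence probabilities are consistent for all such regression functions exactly when $MT\gg p$ and $\min(p,T)\ll\sqrt n$. The second restriction appears because shrinking the set of candidates removes the multiplicity correction. Changing one factor in the acceptance ratio eliminates it.
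\end{abstract}

\noindent{\bf Keywords:} {\it BART, Electrical Networks, Markov Chain Monte Carlo, Multiplicity, Thompson Sampling, Variable Selection}

\section{Interpreting an Unmixed Forest}\label{sec:intro}

A fitted forest is often interpreted through the list of predictors on which it splits. For Bayesian Additive Regression Trees (BART) \citep{cgm10}, this list comes from a Markov chain, and it is the basis of several selection procedures \citep{bleich,linero}. We ask when the list is correct. The data $\mD$ are $n\geq2$ independent pairs from
\begin{equation}\label{eq:model}
Y_i=\beta f({\bf x}_i)+\epsilon_i,\qquad {\bf x}_i\sim\texttt{Uniform}[0,1]^p,\qquad \epsilon_i\sim\mathrm N(0,\sigma_0^2),
\end{equation}
with $\epsilon_i$ independent of ${\bf x}_i$. The function $f$ is fixed and bounded, and depends on the $q$ coordinates in an unknown set $\mS_0$. The number $0<\beta\leq1$ sets the signal strength. We call the variables in $\mS_0$ \emph{signals} and the rest \emph{noise}.

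Much is known about the exact posterior. It adapts to sparsity \citep{rvdp}, and under a spike-and-forest prior it selects variables consistently \citep{abc}. In linear regression such results can be passed on to the sampler by proving rapid mixing \citep{ywj}. For trees this route is often closed. \citet{ronen} show that the single-tree birth--death chain can need time exponential in $n$ to mix. \citet{kim} give both fast and slow cases for Bayesian CART in one dimension, and \citet{tan} prove hitting time lower bounds for sums of trees. Posterior consistency therefore does not tell us what the chain will report.

\citet{tvs} proposed to make use of short chains. Their Thompson Variable Selection (TVS) treats each predictor as a bandit arm. In every round it runs BART briefly on a random pool of predictors and rewards those that appear in the last draw. The hope is that the errors of different rounds cancel, so that the accumulated rewards stand in for posterior inclusion probabilities. Their regret bound for related arms rests on \emph{strong identifiability}: in every pool, each variable of the target set is rewarded with probability above $1/2+\alpha$ and each other variable with probability below $1/2-\alpha$. They do not show that a forest sampler has this property, or that the target set is $\mS_0$. Recovery guarantees exist for other procedures, such as screening by stumps \citep{kt} and adaptive minipatch sampling \citep{lamps}. We know of none for the output of a BART chain in high dimensions, or for TVS built on it.

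This paper gives such guarantees under \eqref{eq:model}, for the sampler specified in Section \ref{sec:forests}. The first result (Theorem \ref{thm:chain}) says that the chain does not need to mix in order to select variables. It may be trapped in a poor arrangement of the signals, but it is unlikely to be trapped with a noise variable. With a conservative working variance, a single draw recovers $\mS_0$ from order $\log p$ observations. This holds for every $f$ whose variables are visible on the grid of cutpoints, including pure interactions.

The second result (Theorem \ref{thm:phase}) is a phase diagram for TVS with $T$ rounds of $M$ iterations, for weak main effects and polynomially growing $p,M,T$. TVS needs $MT\gg p$ to find the signals. If $p\gg\sqrt n$, it must also stop before about $\sqrt n$ rounds. When the budget suffices but TVS runs longer, pure noise data give some variable an evidence probability of at least $1/2-o(1)$, although all posterior inclusion probabilities tend to zero. The third result (Theorem \ref{thm:fix}) removes this failure by a small change to the sampler.

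Section \ref{sec:forests} describes the sampler and Section \ref{sec:chain} bounds its selection errors. Section \ref{sec:tvs} treats TVS, and Section \ref{sec:discussion} discusses the limitations. The proofs are in the Appendix.

\section{Bayesian Forests Revisited}\label{sec:forests}

Fix a number of trees $D\geq1$, a grid of cutpoints $\{1/B,\dots,(B-1)/B\}$ with $B\geq2$, and a maximal depth $d\geq\max\{1,q(B-1)\}$. This depth never constrains a tree that uses only signals. A \emph{pool} is a nonempty set $\mS\subseteq\{1,\dots,p\}$. A \emph{forest} $F$ on $\mS$ is an ordered list of $D$ binary trees of depth at most $d$. Each internal node splits its box along a variable in $\mS$, at a cutpoint interior to the box. We write $|F|$ for the number of splits and $\varnothing$ for the forest with none.

The leaf values have independent $\mathrm N(0,\sigma_\mu^2)$ priors, and the likelihood is Gaussian with a \emph{working variance} $\sigma^2$. Both variances are fixed. Integrating out the leaf values gives the marginal likelihood $L(F)$ and the posterior weight $\Pi(F)=\Pi_0(F)L(F)$, where $\Pi_0$ is the prior weight. A \emph{birth} splits one leaf, and a \emph{death} undoes a birth. The sampler is the Metropolis--Hastings chain $F_0=\varnothing,F_1,F_2,\dots$ for $\Pi$ with these two moves.

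\begin{assumption}\label{ass:sampler}
For some $\lambda\in[|\mS|,p]$ we have $\Pi_0(F)\asymp\lambda^{-|F|}$. Each possible birth is proposed with probability $\asymp1/|\mS|$ and each possible death with probability $\asymp1$. The implied constants do not depend on $n,p,\mS$ or $\lambda$.
\end{assumption}

The branching prior of \citet{cgm98}, truncated at depth $d$, chooses each splitting variable uniformly from the available ones. With the usual proposals in a randomly chosen tree, it satisfies Assumption \ref{ass:sampler} with $\lambda=|\mS|$. This is the prior obtained by passing only the columns in $\mS$ to BART. If the prior on all $p$ variables is instead restricted to forests on $\mS$, then $\lambda=p$. We call $\lambda$ the \emph{split penalty}.

For $D=1$ our chain is the birth--death sampler of Bayesian CART. For $D>1$ it integrates out the leaves of all trees, as in \citet{tan}, whereas backfitting conditions on the leaves of the other trees.

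\section{Variable Selection without Mixing}\label{sec:chain}

Let $\psi_{j,c}({\bf x})=\I(x_j\leq c)-c$. A set $W\subseteq\mS_0$ is a \emph{witness} for each of its elements if
\[
\E\Big[f({\bf x})\prod_{j\in W}\psi_{j,c_j}({\bf x})\Big]\neq0\quad\text{for some cutpoints }(c_j)_{j\in W}.
\]
The \emph{order} $k_j$ of a signal $j$ is the size of its smallest witness, so $k_j=1$ means that $x_j$ has a main effect. A signal has a witness exactly when the average of $f$ over the grid cells depends on it. We assume this throughout, since otherwise the variable is invisible at the resolution of the grid.

Let $V_F\subset L^2[0,1]^p$ be the span of the leaf indicators of $F$, and let $g_F$ be the projection of $f$ onto $V_F$. A forest is \emph{clean} if it splits only on signals and \emph{dirty} otherwise. Put
\[
v=\max_{F\text{ clean}}\|f-g_F\|_\infty^2 .
\]
This constant bounds the unexplained signal that an incomplete forest treats as extra noise.

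\subsection{The Error Bounds}

\begin{theorem}\label{thm:chain}
Fix $f$, the constants of Section \ref{sec:forests}, and numbers $\kappa\geq1$ and $\kappa_0<\kappa$. There is a constant $C_1$, and for every $\delta>0$ a constant $C_2$, with the following property. Suppose that \eqref{eq:model} and Assumption \ref{ass:sampler} hold, that $M\geq 1$, and that
\begin{equation}\label{eq:conditions}
\sigma_0^2+v\beta^2\leq\kappa_0\sigma^2,\qquad n\beta^2\geq C_1\log(npM).
\end{equation}
Then, with probability at least $1-\delta-1/n$ over the data, the following holds simultaneously for all pools $\mS$ and all split penalties $\lambda$:
\begin{equation}\label{eq:false}
\P(F_M\text{ is dirty}\mid\mD)\leq C_2\,\eta,\qquad\text{where}\quad\eta=\frac{p^\kappa}{\lambda\sqrt n}.
\end{equation}
Moreover, if $\mS$ contains a witness of size $k$ for $j$, then
\begin{equation}\label{eq:miss}
\P(F_M\text{ does not split on }x_j\mid\mD)\leq C_2\left[\eta+\frac{|\mS|(\lambda\sqrt n)^{k-1}}{M}\right].
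\end{equation}
\end{theorem}
\noindent\emph{Proof.} Appendix (Section \ref{sec:proof1}).

\medskip
The bound \eqref{eq:false} does not grow with $M$, and \eqref{eq:conditions} allows $M$ to be exponential in $n\beta^2$. Since the theorem covers all pools at once, the pool may be chosen from the data. Taking the full pool and $\kappa=1$ gives a statement about BART itself.

\begin{corollary}\label{cor:bart}
Let $\mS=\{1,\dots,p\}$, $q\geq1$, $\beta=1$, and fix $\sigma^2>\sigma_0^2+v$. Put $k=\max_{j\in\mS_0}k_j$ and $M^\star=p^kn^{(k-1)/2}$. Let $n\to\infty$ with $n\geq C_1\log(npM)$.
\begin{enumerate}
\item[(a)] If $M/M^\star\to\infty$, then with probability tending to one the variables used by $F_M$ are exactly those in $\mS_0$.
\item[(b)] If $k_j=k$ for all $j\in\mS_0$ and $M/M^\star\to0$, then $\P(F_M=\varnothing)\to1$.
\end{enumerate}
\end{corollary}
\noindent\emph{Proof.} Appendix (Section \ref{sec:proofcor}).

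\medskip
A sufficiently large multiple of $\log p$ observations is thus enough. This is the order required of any method \citep{cd}. By comparison, greedy trees can need exponentially many observations in $p$ for a pure interaction \citep{tkb}. The chain avoids that cost because it occasionally accepts a split with no immediate benefit.

\subsection{Why Noise Does Not Stick}

A long chain accepts many noise splits, so a union bound over iterations cannot prove \eqref{eq:false}. The danger is that a useful split grows below a noise split and locks it in place. We control this by comparing dirty paths with clean ones. Fixing the values of the noise variables turns a dirty forest into a clean forest, and a path of forests into a path. Until a useful split is made, the dirty forests above a given clean one have total weight at most $C\eta$ times its weight. Viewed as an electrical network, the dirty part of the state space therefore conducts at most $C\eta$ times as well as the clean part. This comparison holds however slowly the chain moves among clean forests. The idea that a slowly mixing chain can still solve an inference problem appears, with different methods, in \citet{local}.

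\section{Thompson Variable Selection with Forest Rewards}\label{sec:tvs}

We study the offline algorithm of \citet{tvs} with their uniform priors and threshold $1/2$, and with the chain of Section \ref{sec:forests} as the learner.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}\small
{\bf Algorithm 1:} {\sl TVS with forest rewards}\\[2pt]
Start from $a_j=b_j=1$ for $1\leq j\leq p$. In rounds $t=1,\dots,T$:\\
{\bf Choose.} Draw independent $\theta_j\sim\texttt{Beta}(a_j,b_j)$ and set $\mS_t=\{j:\theta_j>1/2\}$.\\
{\bf Reward.} If $\mS_t$ is nonempty, run a new chain on $\mS_t$ for $M$ iterations, using $\mD$. Reward the variables on which $F_M$ splits.\\
{\bf Update.} For $j\in\mS_t$, add one to $a_j$ if $j$ was rewarded, and to $b_j$ otherwise.\\
{\bf Output.} The final evidence probabilities $\pi_j(T)=a_j/(a_j+b_j)$.
\end{minipage}}
\end{center}

As proposed, TVS passes only the columns in $\mS_t$ to BART, so that $\lambda=|\mS_t|$. We call TVS \emph{consistent} if $\max_j|\pi_j(T)-\I(j\in\mS_0)|\to0$ in probability. In that case thresholding at $1/2$ recovers $\mS_0$.

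\begin{assumption}\label{ass:regime}
The working variance is $\sigma^2=\sigma_0^2$. Every signal has a main effect, and $f=0$ is allowed. As $n\to\infty$, we have $\beta\to0$, $n\beta^2/\log n\to\infty$, and
\[
p=n^{\rho+o(1)},\qquad M=n^{\mu+o(1)},\qquad T=n^{\nu+o(1)}\qquad\text{for fixed }\rho,\mu,\nu>0.
\]
\end{assumption}

\subsection{The Phase Diagram}

\begin{theorem}\label{thm:phase}
Suppose that \eqref{eq:model} and Assumptions \ref{ass:sampler} and \ref{ass:regime} hold, with $\lambda=|\mS_t|$ in round $t$.
\begin{enumerate}
\item[(a)] If $\mu+\nu>\rho$ and $\min(\rho,\nu)<1/2$, then TVS is consistent.
\item[(b)] If $\mu+\nu<\rho$, then $\pi_j(T)\to0$ in probability for every signal $j$.
\item[(c)] If $\mu+\nu>\rho$, $\min(\rho,\nu)>1/2$ and $f=0$, then for some constant $C$,
\[
\P\Big(\max_j\pi_j(T)\geq\frac12-\frac{C}{\sqrt{\log n}}\Big)\to1,
\]
while the posterior on all $p$ variables gives the forest $\varnothing$ mass $1-o_P(1)$.
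\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} Appendix (Section \ref{sec:proof2}).

\medskip
The threshold $\sqrt n$ has a simple source. A variable that is never rewarded enters round $t$ with probability about $1/t$, so the pool has about $p/t$ members. The best of $p$ noise variables has a Bayes factor of about $p/\sqrt n$. In BART the split penalty $p$ absorbs this factor, which is a multiplicity correction in the sense of \citet{sb}. In TVS the penalty falls to $p/t$, and the best noise variable overcomes it near $t=\sqrt n$. Every round uses the same data, so the same mistake is then repeated.

The proof of (c) also shows that for $\rho>1/2$ and $f=0$, some noise variable played alone is rewarded with probability $1-o_P(1)$. Strong identifiability of the true set therefore fails, even in the part of region (a) where $\rho>1/2$ and TVS succeeds.

The simulations in the supplement of \citet{tvs} show a similar effect, although their designs are outside our assumptions. In the Forest setup with $p=M=1\,000$, the false discovery proportion is $0.00$ under an early stopping rule and $0.08$ after $500$ rounds. The power is $1.00$ in both cases.

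\subsection{Restoring the Multiplicity Correction}

The remedy is to keep the split penalty at $p$. It suffices to multiply the acceptance ratio of each birth by $|\mS_t|/p$, and that of each death by the reciprocal.

\begin{theorem}\label{thm:fix}
Suppose that \eqref{eq:model} and Assumptions \ref{ass:sampler} and \ref{ass:regime} hold, with $\lambda=p$ in every round. If $\mu+\nu>\rho$, then TVS is consistent. If $\mu+\nu<\rho$, then $\pi_j(T)\to0$ in probability for every signal $j$.
\end{theorem}
\noindent\emph{Proof.} Appendix (Section \ref{sec:proof2}).

\medskip
When $p\gg\sqrt n$, the original algorithm needs $M\gg p/\sqrt n$ for region (a) to contain any stopping time. The corrected algorithm works with $M=n^\mu$ for any $\mu>0$.

\section{Discussion}\label{sec:discussion}

In the setting studied here, a forest sampler selects the right variables whether or not it has mixed. TVS can divide this work among many short chains, provided that it is stopped early or keeps the original split penalty. For main effects it needs about $p$ iterations in total, as does a single chain. Reinforcement thus shortens the chains and shrinks the pools, but does not lower the exponent of the total number of proposals.

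The results have several limits. Our comparison of paths uses the independence of noise and signals, since a correlated proxy can make a useful split of its own. We do not cover backfitting with several trees, change and swap moves, or a sampled variance. The constants depend on $f$, $B$, $D$ and $d$, and we have not tried to make them small. Finally, Theorem \ref{thm:phase}(c) is proved for $f=0$. It shows that the evidence for a noise variable reaches the selection threshold up to a vanishing error, but not that it ends strictly above the threshold.

\appendix

\section{Proof of Theorem \ref{thm:chain}}\label{sec:proof1}

By rescaling we take $\sigma=1$. We may assume that $\kappa_0\geq1/2$ and $\eta\leq1$. Note that $\eta\geq n^{-1/2}$. Write $m=|\mS|$, let $r(F)$ be the number of distinct noise variables in $F$, and let $K=D2^d$, which bounds $|F|$. Constants $c,C>0$ depend only on the quantities fixed in the theorem and, from Lemma \ref{lem:weights} on, on $\delta$.

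There are at most $Cp^r$ forests with $r(F)=r$, and only boundedly many forests up to relabelling the noise variables. We can therefore choose uniformly bounded orthonormal bases $\phi_F$ of the spaces $V_F$. For the same reason, distinct values of $\|g_F\|^2$ differ by at least a constant $\Delta>0$. A birth $F\to F'$ is \emph{productive} if $\|g_{F'}\|>\|g_F\|$. Equivalently, the indicator of a new leaf is not orthogonal to $f-g_F$. Any other birth has $g_{F'}=g_F$.

\subsection{Posterior Weights}

Put $\widehat G_F=n^{-1}\sum_i\phi_F({\bf x}_i)\phi_F({\bf x}_i)'$, $\widehat b_F=n^{-1}\sum_iY_i\phi_F({\bf x}_i)$ and $b_F=\E\widehat b_F$, so that $|b_F|=\beta\|g_F\|$. Let $\xi=C_0\sqrt{\log(np)/n}$ with $C_0$ large. By sub-Gaussian tail bounds and a union bound, the event
\[
\Omega=\big\{|\Y|^2\leq Cn,\ \ \|\widehat G_F-I\|\leq\xi\ \text{ and }\ |\widehat b_F-b_F|\leq\xi\ \text{ for all }F\big\}
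\]
has probability at least $1-1/n$. By choosing $C_1$ large we make $\xi/\beta$ as small as needed. Let $H_F$ be the projection in $\mathbb R^n$ onto the evaluations of the functions in $V_F$.

\begin{lemma}\label{lem:lik}
On $\Omega$, for a number $L_0$ that does not depend on $F$,
\begin{equation}\label{eq:bic}
L(F)\asymp L_0\,n^{-(\dim V_F)/2}\exp(|H_F\Y|^2/2).
\end{equation}
Every productive birth is accepted, and its reverse is accepted with probability at most $1/(nM)$. Every birth has transition probability at least $c/(\lambda\sqrt n)$.
\end{lemma}
\begin{proof}
Let $\Psi$ be the matrix of leaf indicators at the data points. Then $L(F)$ is the $\mathrm N(0,I+\sigma_\mu^2\Psi\Psi')$ density at $\Y$. On $\Omega$ the matrix $\sigma_\mu^2\Psi\Psi'$ has $\dim V_F$ nonzero eigenvalues $\ell_i\asymp n$. If $y_i$ are the coordinates of $\Y$ along their eigenvectors, then
\[
L(F)=L_0\prod_i(1+\ell_i)^{-1/2}\exp\Big(\frac{|H_F\Y|^2}{2}-\sum_i\frac{y_i^2}{2(1+\ell_i)}\Big).
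\]
The last sum is bounded because $|\Y|^2\leq Cn$. This gives \eqref{eq:bic}, an approximation of the kind used by \citet{tan}.

Next, $|H_F\Y|^2/n=\widehat b_F'\widehat G_F^{-1}\widehat b_F$ is within $\Delta\beta^2/4$ of $\beta^2\|g_F\|^2$. The acceptance ratio of a birth is $\asymp(m/\lambda)L(F')/L(F)$. For a productive birth it is at least $c\,e^{\Delta n\beta^2/4}/(p\sqrt n)$, which exceeds $nM$ by \eqref{eq:conditions}. Any birth enlarges $V_F$ by at most one dimension and does not decrease $|H_F\Y|$. Hence $L(F')/L(F)\geq c/\sqrt n$, which gives the last claim.
\end{proof}

For a value $\omega$ of the noise coordinates, the \emph{restriction} $F^\omega$ is the clean forest obtained by replacing each noise split with the subtree into which $\omega$ falls. Call $F$ \emph{tame} if $g_F=g_z$ for some clean forest $z$.

\begin{lemma}\label{lem:restrict}
Let $F$ be tame.
\begin{enumerate}
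\item[(a)] For every $\omega$ we have $g_{F^\omega}=g_F$.
\item[(b)] A productive birth from $F$ splits on a signal. If there is one, then some $F^\omega$ also has a productive birth.
\item[(c)] For every $\omega$ we have $|F|\geq|F^\omega|+r(F)$ and $\dim V_F\geq\dim V_{F^\omega}+r(F)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $g=g_F$, which depends only on signals. Write a box as $A_0\times A_1$, with $A_0$ in the signal coordinates and $A_1$ in the noise coordinates. By independence,
\begin{equation}\label{eq:factor}
\langle f-g,\I_{A_0\times A_1}\rangle=\P(A_1)\,\langle f-g,\I_{A_0}\rangle .
\end{equation}
The leaves of $F^\omega$ are the sets $A_0$ for which $A_0\times A_1$ is a leaf of $F$ and $\omega\in A_1$. The map $h\mapsto h(\cdot,\omega)$ sends $V_F$ onto $V_{F^\omega}$ and fixes $g$. By \eqref{eq:factor}, $f-g$ is orthogonal to $V_{F^\omega}$. This proves (a).

A birth on a noise variable leaves $A_0$ unchanged, so it is not productive. If a signal split of the leaf $A_0\times A_1$ is productive, then by \eqref{eq:factor} so is the same split of the leaf $A_0$ of $F^\omega$, for $\omega\in A_1$. This proves (b).

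The first inequality in (c) is clear. For the second, take for each noise variable $j$ of $F$ a split on $j$ of least depth $d_j$. Let $h_j\in V_F$ be the indicator of the child that excludes $\omega_j$, so that $h_j(\cdot,\omega)=0$. The function $h_j$ depends on $x_j$, and on no other noise variable $i$ with $d_i\geq d_j$. In a linear relation among the $h_j$, a term with the largest $d_j$ would be the only one depending on $x_j$. The $h_j$ are therefore linearly independent, and the kernel of the restriction map has dimension at least $r(F)$.
\end{proof}

For tame $F$, put $R_i=Y_i-\beta g_F({\bf x}_i)$ and $\Lambda_F=\exp(|H_FR|^2/2)\geq1$. We have $|\Y-H_F\Y|^2=|R|^2-|H_FR|^2$. Hence \eqref{eq:bic} gives, for tame forests $F$ and $y$ with $g_F=g_y$,
\begin{equation}\label{eq:ratio}
\frac{\Pi(F)}{\Pi(y)}\asymp\lambda^{-(|F|-|y|)}\,n^{-(\dim V_F-\dim V_y)/2}\,\frac{\Lambda_F}{\Lambda_y}.
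\end{equation}
We write $F\succ y$ if $F$ is tame and dirty and $y$ is one of its restrictions.

\begin{lemma}\label{lem:weights}
With probability at least $1-\delta-1/n$, the event $\Omega$ occurs and
\begin{equation}\label{eq:sum}
\sum_{F\text{ tame}:\ r(F)=r}\Lambda_F\leq Cp^{\kappa r}\qquad\text{for }0\leq r\leq K,
\end{equation}
where the sum is over forests on all $p$ variables. On this event, for every pool and every clean forest $y$ on it,
\begin{equation}\label{eq:fibre}
\sum_{F\succ y}\Pi(F)\leq C\eta\,\Pi(y).
\end{equation}
\end{lemma}
\begin{proof}
Fix a tame $F$ and numbers $\kappa_0<\kappa_1<\kappa_2<\kappa$. Let $Z=n^{-1/2}\sum_iR_i\phi_F({\bf x}_i)$. Its summands are centered and uniformly sub-Gaussian. Their covariance is at most $\kappa_0I$, because $\E[R_i^2\mid{\bf x}_i]\leq\sigma_0^2+v\beta^2$. Bernstein's inequality, applied over a sufficiently fine finite net of directions, gives
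\[
\P(|Z|>u)\leq Ce^{-u^2/(2\kappa_1)}\qquad\text{for }0\leq u\leq c\sqrt n .
\]
On $\Omega$ we have $|Z|=\sqrt n\,|\widehat b_F-\widehat G_Fb_F|\leq C\xi\sqrt n\leq c\sqrt n$ and $|H_FR|^2\leq|Z|^2/(1-\xi)$. Thus $\Lambda_F^{1/\kappa}\leq e^{|Z|^2/(2\kappa_2)}$ on $\Omega$, and integrating the tail yields $\E[\Lambda_F^{1/\kappa}\I_\Omega]\leq C$. Now \eqref{eq:sum} follows from Markov's inequality and $\sum\Lambda_F\leq(\sum\Lambda_F^{1/\kappa})^\kappa$.

If $F\succ y$, then \eqref{eq:ratio} and Lemma \ref{lem:restrict} give
\begin{equation}\label{eq:one}
\Pi(F)\leq C(\lambda\sqrt n)^{-r(F)}\Lambda_F\,\Pi(y).
\end{equation}
By \eqref{eq:sum}, these weights sum to at most $C\sum_{r=1}^K\eta^r\,\Pi(y)$.
\end{proof}

From now on the data are fixed in the event of Lemma \ref{lem:weights}.

\subsection{Time Averages}

For a set of forests $\mB$, write $\overline\P(\mB)=(M+1)^{-1}\sum_{s=0}^M\P(F_s\in\mB)$. Let $\widetilde F_s$ be the chain that always rejects the reverse of a productive birth and otherwise moves as $F_s$ does. By Lemma \ref{lem:lik}, the two chains can be coupled to agree up to time $M$ with probability at least $1-1/n$. Along the modified chain, $\|g_{\widetilde F_s}\|$ never decreases.

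We use the following facts about finite networks \citep[Chapter 2]{lp}. The effective conductance between vertices $z$ and $\dagger$ is the minimum of the energy $\sum_{\{y,y'\}}c(y,y')[u(y)-u(y')]^2$ over functions with $u(z)=1$ and $u(\dagger)=0$. It does not increase when edges are deleted. It equals the total conductance at $z$ times the probability that the walk from $z$ reaches $\dagger$ before returning to $z$.

\begin{lemma}\label{lem:average}
We have $\overline\P(\text{dirty forests})\leq C\eta$.
\end{lemma}
\begin{proof}
Let $\alpha=1/(M+1)$, and let $\zeta$ be independent of the chain with $\P(\zeta=s)=\alpha(1-\alpha)^s$ for $s\geq0$. Since $(1-\alpha)^M\geq1/e$, it suffices to show that $\P(\widetilde F_\zeta\text{ is dirty})\leq C\eta$.

\smallskip\noindent\emph{Step 1: the network.}
Fix a clean forest $z$ on the pool, and let $\mL$ be the set of forests on the pool with $g_F=g_z$. Let $\chi(F)$ be the probability of making a productive birth from $F$. Run the modified chain on $\mL$, and send it to an extra state $\dagger$ when it makes a productive birth or is stopped by $\zeta$. If $P$ is the transition matrix of the modified chain, this is the walk on the network with conductances
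\[
c(F,F')=(1-\alpha)\Pi(F)P(F,F'),\qquad c(F,\dagger)=\Pi(F)[\alpha+(1-\alpha)\chi(F)].
\]
The total conductance at $F$, including its loop, is $\Pi(F)$. For a birth $F\to F'$ within $\mL$,
\begin{equation}\label{eq:cond}
c(F,F')\asymp\min\{\Pi(F)/m,\ \Pi(F')\}.
\end{equation}

Let $G(z)$ be the expected number of visits to $z$ before $\dagger$, starting from $z$. Let $e(z)$ be the probability that the walk from $z$ steps to a dirty forest and then reaches $\dagger$ before any clean forest. The chain starts clean and cannot return to $z$ after a productive birth. Decomposing at the last clean state before $\zeta$ gives
\begin{equation}\label{eq:last}
\P(\widetilde F_\zeta\text{ is dirty})\leq\sum_{z\text{ clean}}G(z)e(z).
\end{equation}

Divide the edges into those with a dirty endpoint and the rest. Let $\mathcal C_{\rm dirty}$ and $\mathcal C_{\rm clean}$ be the effective conductances between $z$ and $\dagger$ in the two subnetworks. Then $G(z)\leq\Pi(z)/\mathcal C_{\rm clean}$. At dirty vertices the walk on the dirty subnetwork moves exactly as the original walk, so $\Pi(z)e(z)\leq\mathcal C_{\rm dirty}$. The sum in \eqref{eq:last} has boundedly many terms. It remains to prove that $\mathcal C_{\rm dirty}\leq C\eta\,\mathcal C_{\rm clean}$.

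\smallskip\noindent\emph{Step 2: the comparison.}
Let $u$, with values in $[0,1]$, minimize the energy in the clean subnetwork. By Lemma \ref{lem:restrict}(a), all restrictions of forests in $\mL$ lie in $\mL$. Define
\[
U(F)=\min_\omega u(F^\omega),\qquad U(\dagger)=0,
\]
so that $U(z)=1$. We bound the energy of $U$ in the dirty subnetwork in three parts. Below, $F$ ranges over dirty forests and $y$ over clean forests in $\mL$.

First, \eqref{eq:fibre} gives $\sum_F\Pi(F)U(F)^2\leq C\eta\sum_y\Pi(y)u(y)^2$.

Second, suppose that $\chi(F)>0$. A forest has boundedly many births on signals. By Lemma \ref{lem:restrict}(b), $\chi(F)\leq C/m$, and some restriction $y$ of $F$ has $\chi(y)\geq c/m$. Since $U(F)\leq u(y)$, \eqref{eq:fibre} gives
\[
\sum_F\Pi(F)\chi(F)U(F)^2\leq C\eta\sum_y\Pi(y)\chi(y)u(y)^2 .
\]
These two bounds cover the edges to $\dagger$.

Third, consider a birth within $\mL$ that has a dirty endpoint. If it splits on a noise variable, it changes no restriction and contributes no energy. If it splits on a signal, both endpoints $F,F'$ are dirty. For each $\omega$, the pair $(F^\omega,F'^\omega)$ then consists of two equal forests or forms a clean birth $y\to y'$, and
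\[
|U(F)-U(F')|\leq\max_\omega|u(F^\omega)-u(F'^\omega)| .
\]
Each forest has boundedly many signal births and boundedly many deaths. By \eqref{eq:cond} and \eqref{eq:fibre}, the total conductance of the dirty edges that restrict to a given birth $y\to y'$ is at most
\[
C\min\Big\{\frac1m\sum_{F\succ y}\Pi(F),\ \sum_{F'\succ y'}\Pi(F')\Big\}\leq C\eta\,c(y,y').
\]
Adding the three parts, the energy of $U$ is at most $C\eta\,\mathcal C_{\rm clean}$.
\end{proof}

\begin{lemma}\label{lem:find}
If $\mS$ contains a witness $W$ of size $k$ for $j$, then
\[
\overline\P(\text{forests with no split on }x_j)\leq C\eta+Cm(\lambda\sqrt n)^{k-1}/M .
\]
\end{lemma}
\begin{proof}
Let $z$ be a clean forest with no split on $x_j$. Then $g_z$ does not depend on $x_j$, so $f-g_z$ is not orthogonal to $\prod_{i\in W}\psi_{i,c_i}$. Expand the product and sum over the leaves of the first tree. We find a set $W'\subseteq W$ and a leaf $A$ such that $f-g_z$ is not orthogonal to the indicator of $A\cap\{x_i\leq c_i\text{ for }i\in W'\}$. At most $k$ births turn this box into a leaf, and the depth limit permits them. One of them is productive, and we stop at the first such birth.

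By Lemma \ref{lem:lik}, the modified chain follows this path from $z$ with probability at least $c\,m^{-1}(\lambda\sqrt n)^{-(k-1)}$. After that it never returns. The expected number of visits to $z$ is thus at most $Cm(\lambda\sqrt n)^{k-1}$. Summing over $z$, and adding the coupling error and the bound of Lemma \ref{lem:average}, completes the proof.
\end{proof}

\subsection{The Last Draw}

\begin{lemma}\label{lem:fixed}
For any finite reversible chain, any set $\mathcal Z$ of $J\geq1$ states and any set $\mB$,
\[
\P(F_M\in\mB)\leq2\,\overline\P(\mathcal Z^c)+8J^2\,\overline\P(\mB).
\]
\end{lemma}
\begin{proof}
This is immediate if $M+1\leq8J$. Otherwise put $h=\lfloor(M+1)/(2J)\rfloor-1\geq(M+1)/(4J)$. Outside an event of probability $2\overline\P(\mathcal Z^c)$, the chain is in $\mathcal Z$ at half or more of the times $0,\dots,M$. The first and last visits to some $z\in\mathcal Z$ are then at least $h$ apart. For a given $z$, the probability that this happens and $F_M\in\mB$ is
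\begin{equation}\label{eq:renewal}
\sum_{s_1+s_2+s_3=M,\ s_2\geq h}\P(\text{first visit to $z$ at }s_1)\,P^{s_2}(z,z)\,\P_z(\text{no return by }s_3,\ F_{s_3}\in\mB),
\end{equation}
where $P$ is now the transition matrix of the given chain. By the spectral theorem,
\begin{equation}\label{eq:monotone}
P^s(z,z)\leq P^{s'}(z,z)\qquad\text{whenever $s'\leq s$ and $s'$ is even}.
\end{equation}
So for $0\leq i<h$ we have $P^{s_2}(z,z)\leq P^{s_2-i}(z,z)+P^{s_2-i-1}(z,z)$. By the same decomposition at earlier times, \eqref{eq:renewal} is at most $\P(F_{M-i}\in\mB)+\P(F_{M-i-1}\in\mB)$. Averaging over $i$ bounds it by $2(M+1)\overline\P(\mB)/h\leq8J\,\overline\P(\mB)$. Now sum over $z$.
\end{proof}

Theorem \ref{thm:chain} follows from Lemmas \ref{lem:average} and \ref{lem:find} by applying Lemma \ref{lem:fixed} to the original chain, with $\mathcal Z$ the set of clean forests on the pool. \hfill$\square$

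\subsection{Proof of Corollary \ref{cor:bart}}\label{sec:proofcor}

Here $\lambda=p$ and we may take $\kappa=1$, so $\eta=n^{-1/2}$. Part (a) follows from Theorem \ref{thm:chain}, since $\delta$ is arbitrary.

For (b), reversibility gives
\begin{equation}\label{eq:rev}
\P(F_s=F\mid\mD)\leq\Pi(F)/\Pi(\varnothing)\qquad\text{for all $s$ and $F$}.
\end{equation}
Let $\mL=\{F:g_F=\E f\}$, which the chain can leave only by a productive birth. A box that constrains fewer than $k$ signals is orthogonal to $f-\E f$. So a clean $y\in\mL$ with a productive birth has a leaf of depth at least $k-1$. By \eqref{eq:ratio} and \eqref{eq:sum}, $\Pi(y)/\Pi(\varnothing)\leq C(p\sqrt n)^{-(k-1)}$. By Lemma \ref{lem:restrict}(b) and \eqref{eq:fibre}, the same bound holds for the total weight of all forests in $\mL$ that have a productive birth. Each makes one with probability at most $C/p$. By \eqref{eq:rev}, the chain leaves $\mL$ by time $M$ with probability at most $CM/M^\star$. Finally, \eqref{eq:ratio}--\eqref{eq:fibre} bound the total weight of $\mL\setminus\{\varnothing\}$ by $Cn^{-1/2}\Pi(\varnothing)$, and \eqref{eq:rev} completes the proof. \hfill$\square$

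\section{Proof of Theorems \ref{thm:phase} and \ref{thm:fix}}\label{sec:proof2}

Let $a_j(t)$ and $b_j(t)$ be the counts at the start of round $t$, and let $N_j(t)=a_j(t)+b_j(t)-2$ be the number of earlier plays of $j$. Given the data and the past, the events $\{j\in\mS_t\}$ are independent with probabilities $Q_j(t)=Q(a_j(t),b_j(t))$, where
\[
Q(a,b)=\P(\texttt{Beta}(a,b)>1/2)=\P(\texttt{Bin}(a+b-1,1/2)\leq a-1).
\]
This identity, and the use of $1/Q$ as a waiting time, are familiar from \citet{ag}. The two expressions for $Q$ give
\begin{equation}\label{eq:Q}
\tfrac12Q(a,b)\leq Q(a,b+1)\leq Q(a,b)\leq Q(a+1,b)\leq(a+b)Q(a,b).
\end{equation}
Also $Q(1,b)=2^{-b}$, and $Q(a,b)\geq1/2$ for $a\geq b$.

\subsection{Two Lemmas on the Bandit}

Let $\ell_j(t)$ be the probability that $j$ is not rewarded in round $t$, given the data, the past and $j\in\mS_t$.

\begin{lemma}\label{lem:recover}
Let $\tau$ be a bounded random time such that $\{t\leq\tau\}$ is determined before round $t$. Whatever the reward rule,
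\[
\E\,\#\{t\leq\tau:a_j(t)\leq b_j(t)\}\leq2+3\,\E\sum_{t\leq\tau}\ell_j(t).
\]
\end{lemma}
\begin{proof}
We first check that $Q(a+1,b+1)\geq Q(a,b)$ for $a\leq b$. Let $\theta\sim\texttt{Beta}(a,b)$ and $u=|\theta-1/2|$. Passing to $\texttt{Beta}(a+1,b+1)$ reweights the law by $1/4-u^2$. Both this weight and
\[
\P(\theta>1/2\mid u)=\Big[1+\Big(\frac{1+2u}{1-2u}\Big)^{b-a}\Big]^{-1}
\]
are nonincreasing in $u$. Their covariance is therefore nonnegative, which proves the inequality.

Put $\Phi(a,b)=\sum_{i=a}^b1/Q(i,b)$, with an empty sum equal to zero. Then $\Phi(1,1)=2$. A rewarded play lowers $\Phi$ by $\I(a\leq b)/Q(a,b)$. For an unrewarded play, the inequality above and \eqref{eq:Q} give
\[
\Phi(a,b+1)\leq\frac1{Q(a,b+1)}+\sum_{i=a}^b\frac1{Q(i+1,b+1)}\leq\frac2{Q(a,b)}+\Phi(a,b).
\]
A play occurs with probability $Q(a,b)$. The expected change of $\Phi$ in round $t$ is thus at most $3\ell_j(t)-\I(a_j(t)\leq b_j(t))$. Sum over $t\leq\tau$ and use $\Phi\geq0$.
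\end{proof}

\begin{lemma}\label{lem:regular}
Under Assumption \ref{ass:regime}, with probability $1-o(1)$ uniformly in the data, the following hold for all $j$ and all $t\leq T+1$:
\begin{enumerate}
\item[(R1)] $\sum_{u<t}Q_j(u)\leq2N_j(t)+C\log n$;
\item[(R2)] $b_j(t)-a_j(t)\leq C\sqrt{(N_j(t)+1)\log n}$;
\item[(R3)] if $t\leq p/(4K)$, the sum of $Q_i(t)$ over the variables $i$ not yet rewarded is at least $p/(32t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The process $2^{-N_j(t)}\exp(\frac12\sum_{u<t}Q_j(u))$ is a nonnegative supermartingale. The maximal inequality and a union bound over $j$ give (R1).

With probability at least $1-1/n$, no variable is played while $Q_j(t)<1/(npT)$. By \eqref{eq:Q}, all $Q_j(t)$ then stay at or above $1/(2npT)$. Hoeffding's inequality gives $Q(a,b)\leq\exp\{-(b-a)^2/[2(a+b-1)]\}$ for $b\geq a$, and (R2) follows.

For (R3), generate the pools from independent uniform variables. Let $Q_j^0(t)$ be the values that the same uniforms would produce if no reward were ever given. These are independent over $j$, and $Q_j(t)=Q_j^0(t)$ until $j$ is first rewarded. Each play doubles $1/Q_j^0$, so $\E[1/Q_j^0(t)]=t+1$ and $\P(Q_j^0(t)\geq1/(8t))\geq3/4$. With probability at least $1-(T+1)e^{-p/8}$, at least $p/2$ variables satisfy this inequality in every round. At most $Kt\leq p/4$ of them have been rewarded.
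\end{proof}

Call the history at round $t$ \emph{regular} if (R1)--(R3) hold up to the start of that round. Fix a large integer $a^\star$, to be chosen below. A variable is \emph{hot} once it has received $a^\star$ rewards, and \emph{cold} before that. On a regular history, (R2) gives $N_j(t)\leq C\log n$ for a cold variable. By \eqref{eq:Q}, it then satisfies $Q_j(t)\leq(C\log n)^{a^\star}Q_j(u)$ for all $u\leq t$. Summing over $u$ and using (R1),
\begin{equation}\label{eq:cold}
Q_j(t)\leq n^{o(1)}/t\qquad\text{for every cold }j.
\end{equation}
Since $Q_j(t)\geq2^{-b_j(t)}$, a variable that is still cold after round $T$ has $b_j\geq c\log n$, and so
\begin{equation}\label{eq:coldpi}
\pi_j(T)\leq C/\log n .
\end{equation}

We will use two further facts. By Chernoff bounds, on a regular history the number of cold variables in $\mS_t$ is at most $n^{o(1)}(1+p/t)$. If $t\leq pn^{-c}$, it is also at least $p/(64t)$. The exceptional conditional probability is smaller than any power of $n$, and we absorb it in the bounds below. This remains true if we condition on one variable being played, or on which hot variables are played. Second, suppose that the conditional probabilities of an adapted sequence of events always sum to at most $\vartheta$. Restarting the union bound after each occurrence gives
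\begin{equation}\label{eq:many}
\P(\text{at least $a^\star$ of the events occur})\leq\vartheta^{a^\star}.
\end{equation}

\subsection{Consistency}

We prove Theorem \ref{thm:phase}(a) and the first claim of Theorem \ref{thm:fix} together. Choose $\eps>0$ with $3\eps<\min\{\mu,\mu+\nu-\rho,1/2\}$. For Theorem \ref{thm:phase} require also $3\eps<1/2-\min(\rho,\nu)$. Since $\beta\to0$, Theorem \ref{thm:chain} applies for large $n$ with $\kappa=1+\eps/\rho$. Fix the data in its event, for an arbitrary $\delta$.

We have $\eta=(p/\lambda)n^{\eps-1/2+o(1)}$. If $\lambda=|\mS_t|$, then $p/\lambda\leq p$ always, and $p/\lambda\leq64T$ on a regular history when $\nu<\rho$. In all cases $\eta\leq n^{-2\eps}$ for large $n$. By \eqref{eq:false}, a noise variable that is played is rewarded with probability at most $n^{-\eps}$. By \eqref{eq:cold}, its conditional probabilities of reward, while it is cold and the history is regular, sum to at most $n^{-\eps/2}$. Take $a^\star>2(\rho+1)/\eps$. By \eqref{eq:many} and a union bound, all noise variables remain cold with probability $1-o(1)$, and \eqref{eq:coldpi} applies to them.

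Let $\tau\leq T$ be the last round at whose start the history is regular and all noise variables are cold. Then $\P(\tau=T)\to1$. For $Tn^{-\eps}\leq t\leq\tau$, the pool has at most $Mn^{-2\eps}$ members. For a signal $j$, \eqref{eq:miss} with $k=1$ gives $\ell_j(t)\leq n^{-\eps}$ in these rounds. Hence $\sum_{t\leq\tau}\ell_j(t)\leq2Tn^{-\eps}$, and $j$ has $o_P(T)$ unrewarded plays. By Lemma \ref{lem:recover}, $Q_j(t)\geq1/2$ in all but $o_P(T)$ rounds. By (R1), $j$ is played at least $T/5$ times with probability $1-o(1)$. Thus $\pi_j(T)\to1$ in probability. \hfill$\square$

\subsection{Too Few Iterations}

Let $\mu+\nu<\rho$, with either split penalty, and fix a signal $j$. On a regular history in which $j$ has not been rewarded, it enters round $t$ with probability at most $n^{o(1)}/t$. The pool has at least $p/(64t)$ members, so the chain then proposes $j$ with probability at most $CMt/p$. The probability that $j$ is ever rewarded is therefore at most $n^{o(1)}MT/p+o(1)\to0$, and \eqref{eq:coldpi} applies. This proves Theorem \ref{thm:phase}(b) and the second claim of Theorem \ref{thm:fix}. \hfill$\square$

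\subsection{Too Many Rounds}

We prove Theorem \ref{thm:phase}(c). Choose $\nu_1$ and $0<\eps<0.01$ with
\[
\max(1/2,\rho-\mu)+4\eps<\nu_1<\min(\rho,\nu),
\]
and put $t_1=\lfloor n^{\nu_1}\rfloor$. We show that with probability $1-o(1)$ some variable is played more than $\log^2n$ times by round $t_1$. By (R2), its final evidence probability is then at least $1/2-C/\sqrt{\log n}$.

\smallskip\noindent\emph{Step 1: the data.}
Since $f=0$, all forests are tame and $\varnothing$ is the only clean one. Fix the data in the event of Lemma \ref{lem:weights}, with $\kappa=1+\eps/\rho$ and an arbitrary $\delta$. Define
\[
w_j=\sum_{F\text{ splitting on }x_j}(p\sqrt n)^{-r(F)}\Lambda_F,\qquad\text{so that}\qquad\sum_jw_j\leq n^{-0.45}
\]
for large $n$, by \eqref{eq:sum}. Together with \eqref{eq:one}, this proves the claim about the posterior on all $p$ variables.

Let $e_j$ be the unit vector proportional to $(\psi_{j,1/B}({\bf x}_i))_{i\leq n}$. By Hoeffding's inequality, $\max_{i\neq j}|\langle e_i,e_j\rangle|=o_P(1)$. Given the design, $\Y$ is standard normal. Slepian's comparison with an equicorrelated Gaussian vector gives $\max_j\langle e_j,\Y\rangle\geq(1-o_P(1))\sqrt{2\log p}$. Let $j^\star$ attain the maximum, and let $F^\star$ be a forest whose only split is on $x_{j^\star}$ at $1/B$. Then $\Lambda_{F^\star}\geq p^{1-o_P(1)}$ and $\Lambda_\varnothing=O_P(1)$. By \eqref{eq:ratio}, we may assume that on every pool of size $m$ containing $j^\star$,
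\begin{equation}\label{eq:heavy}
\Pi(F^\star)/\Pi(\varnothing)\geq p\,n^{-1/2-\eps}/m .
\end{equation}

\smallskip\noindent\emph{Step 2: one round.}
On such a pool, let $\Gamma$ be the sum of $\Pi(F)/\Pi(\varnothing)$ over the forests $F\neq\varnothing$ that do not split on $x_{j^\star}$. We claim that
\begin{equation}\label{eq:round}
\P(F_M\text{ does not split on }x_{j^\star})\leq\Gamma+Cm/M+2mn^{1/2+\eps}/p .
\end{equation}
By \eqref{eq:rev}, it suffices to bound $\P(F_M=\varnothing)$ by the last two terms. By \eqref{eq:heavy}, the chain moves from $\varnothing$ to $F^\star$ with probability at least $c/m$. Its expected number of visits to $\varnothing$ before it hits $F^\star$ is thus at most $Cm$. Started from $F^\star$, it is at $\varnothing$ at any given time with probability at most $\Pi(\varnothing)/\Pi(F^\star)$, by reversibility. So $\overline\P(\{\varnothing\})\leq Cm/M+mn^{1/2+\eps}/p$. By \eqref{eq:monotone}, $\P(F_M=\varnothing)\leq2\overline\P(\{\varnothing\})$, which proves \eqref{eq:round}.

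\smallskip\noindent\emph{Step 3: few variables become hot.}
Let $\mathcal H(t)=\{j:tw_j\geq n^{-0.1}\}$. These sets increase with $t$, and $|\mathcal H(t)|\leq tn^{-0.35}$. Let $\tau$ be the largest $t\leq t_1$ such that, at the start of every round $u\leq t$,
\begin{enumerate}
\item[(i)] the history is regular;
\item[(ii)] every hot variable lies in $\mathcal H(u)$;
\item[(iii)] $N_j(u)\leq\log^2n$ for every $j$.
\end{enumerate}
Call a round \emph{crowded} if its pool contains a hot variable. By (ii) and (iii), at most $tn^{-0.3}$ of the first $t\leq\tau$ rounds are crowded. In particular, the sum of $1/t$ over the crowded rounds $t\leq\tau$ is at most $n^{-0.3+o(1)}$.

Fix $j$, and consider the rounds $t\leq\tau$ in which $j$ is cold and $j\notin\mathcal H(t)$. In each round, first reveal which hot variables are played. By \eqref{eq:cold}, the conditional probabilities that $j$ is played in the crowded rounds sum to at most $n^{-0.3+o(1)}$. In an uncrowded round the pool has at least $p/(64t)$ members, and it contains any given $r$ variables with probability at most $(n^{o(1)}/t)^r$. By \eqref{eq:rev} and \eqref{eq:one}, the conditional probability that $j$ is played and rewarded is then at most
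\[
\sum_{F\text{ splitting on }x_j}\Big(\frac{n^{o(1)}}t\Big)^{r(F)}\Big(\frac{64t}{p\sqrt n}\Big)^{r(F)}C\Lambda_F\leq n^{o(1)}w_j\leq\frac{n^{-0.1+o(1)}}t .
\]
The conditional probabilities of reward in all the rounds considered thus sum to at most $n^{-0.05}$. If $j$ violates (ii) at round $\tau+1$, it has received $a^\star$ rewards in these rounds. Take $a^\star>20(\rho+1)$. By \eqref{eq:many} and a union bound, (ii) holds at round $\tau+1$ with probability $1-o(1)$.

\smallskip\noindent\emph{Step 4: some variable is played often.}
Let $t_1n^{-\eps}\leq t\leq\tau$. Condition on $j^\star$ being played and on no other hot variable being played. The pool size satisfies $p/(64t)\leq m\leq n^{\rho-\nu_1+\eps+o(1)}$, so the last two terms of \eqref{eq:round} are $o(1)$ by the choice of $\nu_1$. The calculation in Step 3 bounds the conditional mean of $\Gamma$ over such pools by $n^{o(1)}\sum_jw_j=o(1)$. Other variables enter the pool independently of $j^\star$, and hence
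\[
\ell_{j^\star}(t)\leq\P(\text{round $t$ is crowded}\mid\mD,\text{ the past})+o(1).
\]
It follows that $\E\sum_{t\leq\tau}\ell_{j^\star}(t)\leq t_1n^{-\eps}+t_1n^{-0.3}+o(t_1)$. By Lemma \ref{lem:recover}, only $o_P(t_1)$ rounds $t\leq\tau$ have $a_{j^\star}(t)\leq b_{j^\star}(t)$. In the other rounds $Q_{j^\star}(t)\geq1/2$, so by (R1) and (iii) there are at most $C\log^2n$ of them. Therefore $\tau<t_1$ with probability $1-o(1)$, and one of (i)--(iii) fails at round $\tau+1$. By Lemma \ref{lem:regular} and Step 3, it is (iii) with probability $1-o(1)$. \hfill$\square$

\end{document}
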